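\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Hess}{\operatorname{Hess}}

\title{The Sequential Cost of Diffusion Models on Black-Box Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian denoising diffusion probabilistic models (RDDPMs) access a submanifold only through the function that defines it, at the price of simulating long chains of projections. We determine how much of this simulation is unavoidable when that function is a black box. Consider a $d$-dimensional level set, $d\ge2$, whose constraint is well conditioned and has three bounded derivatives at length scale $\tau$. We show that the driftless forward chain with small steps and total time $T\gtrsim\tau^2/d$ can be sampled to fixed accuracy in $O(dT/\tau^2)$ parallel rounds of local projections, and that this order is optimal in the worst case. The lower bound allows unlimited training and any budget of parameters and queries, in an ambient dimension that is polylogarithmic in the budget. We also construct random surfaces in $\R^n$ on which the driftless chain generates the uniform distribution in $O(n^2)$ steps. On these surfaces, with high probability, any given model with at most $e^{cn}$ parameter bits and queries needs $\Omega(n)$ rounds to do the same, and it cannot approximate the score of Euclidean diffusion with any number of rounds. The hard constraints have high codimension and long descriptions.
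\end{abstract}

\section{Introduction}

Diffusion models in Euclidean space \cite{ho} benefit from two shortcuts. A noisy copy of a data point can be drawn in one step, so that training is simulation-free, and a trained model can be distilled into a generator with very few steps \cite{consistency}. On a Riemannian manifold, the first shortcut is available when geodesics or heat kernels can be computed \cite{debortoli,chenlipman}.

Many manifolds in statistical mechanics and molecular dynamics are known only as the zero set of a function $\xi$. For this setting, Liu, Zhang, Sch\"utte and Li \cite{rddpm} introduced Riemannian denoising diffusion probabilistic models (RDDPMs), based on a projection scheme from constrained sampling \cite{clv,zappa}. Their method needs only $\xi$ and $\nabla\xi$, but it gives up both shortcuts: noising and generation walk along the manifold in small steps. Later work makes each step cheaper \cite{landing}, and polynomial bounds on the number of steps are known for geodesic samplers \cite{xu}. Other methods run a Euclidean diffusion in the ambient space and use the constraint to correct it \cite{projected,mad}.

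It is natural to ask whether the walk is needed at all. A better algorithm might jump directly to the noisy state, and a large network might learn enough geometry to generate in a few steps. The lower bounds for sampling in \cite{zhou,xun,kou,dogariu} do not settle this. They count queries to a potential or a score, made by an algorithm that has not been trained on the instance.

In this work, we answer the question for black-box constraints that are well conditioned and have three bounded derivatives at a length scale $\tau$. Our results are as follows.
\begin{itemize}
\item The $N$ steps of a driftless RDDPM chain on a $d$-dimensional level set, with total time $T\gtrsim\tau^2/d$ and step sizes $\sigma_k^2\lesssim\tau^2/(d+\log N)$, can be computed to fixed accuracy in $O(dT/\tau^2)$ parallel rounds. A bounded Lipschitz drift costs one additive term (Theorem~\ref{thm-upper}).
\item This order is optimal in the worst case for every $d\ge2$, even after unlimited training (Theorem~\ref{thm-lower}). Hence the forward process has no simulation-free sampler that works on all such level sets. At the largest admissible step size, and for $N\le e^d$, the original sequential chain is already optimal up to a constant factor.
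\item On certain rapidly mixing random surfaces in $\R^n$, a model of size at most $e^{cn}$ must either memorize or walk. With $S$ parameter bits and $R$ rounds, it essentially reaches only $O(1+S/n)$ geodesic balls of radius $O(R+1)$. For uniform data the Riemannian score is zero, whereas such a model cannot approximate the Euclidean score with any number of rounds (Theorem~\ref{thm-surface}).
\end{itemize}

The lower bounds use no complexity assumption and no restriction on the architecture. They concern constraints of high codimension whose description is much longer than the parameter vector. The latter restriction is unavoidable in our model, since otherwise the parameters could store $\xi$.

The closest result to our separation is due to Montanari and Vu \cite{montanari}. They show that Euclidean diffusion can fail on easily sampled distributions, assuming a conjectured information--computation gap. Several of our tools are borrowed. Picard iteration was used for parallel sampling in \cite{shih,acv}. Hiding a chain of random vectors goes back to parallel optimization \cite{nemirovski}, and removing advice by running many copies of an algorithm is a technique from complexity theory \cite{aaronson,cglq}. Our embedding of hyperbolic space combines ideas of Blanu\v{s}a \cite{blanusa} and Gromov \cite{gromov}.

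\section{Background}

\subsection{Regular level sets.}
Let $\xi:\R^n\to\R^{n-d}$ be smooth, with nonempty compact zero set $\M$ and Jacobian $\nabla\xi\in\R^{n\times(n-d)}$. Given $K\ge1$ and $\tau>0$, we call $\xi$ \emph{$(K,\tau)$-regular} if
\begin{equation}\label{regular}
\|D^j\xi\|\le K\tau^{1-j}\ \text{ on }\R^n,\quad j=1,2,3,
\qquad
\sigma_{\min}(\nabla\xi)\ge 1/K\ \text{ on }\{|\xi|\le\tau/K\}.
\end{equation}
Norms of derivatives are always operator norms of multilinear maps between Euclidean spaces. Where $\nabla\xi(x)$ has full rank, $P(x)$ denotes the orthogonal projection onto the kernel of $\nabla\xi(x)^\top$. Brownian motion on $\M$ has generator $\frac12\Delta_\M$. The positive constants $c$ and $C$ may change from line to line, and never depend on $d$ or $n$.

\subsection{Riemannian denoising diffusion probabilistic models.}
Both processes of \cite{rddpm} are \emph{projection chains}
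\begin{equation}\label{chain}
x^{(k+1)}=x^{(k)}+v^{(k)}+\nabla\xi(x^{(k)})c^{(k)}\in\M,\qquad
v^{(k)}=P(x^{(k)})\big(\sigma_kz_k+\sigma_k^2b_k(x^{(k)})\big),
\end{equation}
for $0\le k<N$. Here the $z_k$ are independent standard Gaussian vectors in $\R^n$, and the multiplier $c^{(k)}$ is found by Newton's method. The drift $b_k$ is prescribed in the forward process and learned in the reverse process. The total time is $T=\sum_k\sigma_k^2$.

Put $r=\tau/(400K^2)$. When $|v^{(k)}|\le2r$, we take the unique solution of \eqref{chain} whose normal displacement is at most $|v^{(k)}|$. This is the solution that Newton's method finds (Lemma~\ref{lem-projection}). Our results hold for any rule that is applied to longer proposals.

\subsection{Trained generators.}\label{subsec-generators}
A \emph{generator} with $S$ parameter bits, $Q$ queries and $R$ rounds is a randomized algorithm that receives $\theta\in\{0,1\}^S$, and possibly an input, and returns a vector in $\R^n$. It makes at most $Q$ queries in at most $R$ batches. Each batch may depend on the answers to earlier batches. A query at $y\in\R^n$ returns
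\begin{itemize}
\item the restriction of $\xi$ to the closed ball of radius $\tau/100$ around $y$, and
\item if $|y|\le4\tau$, the set of points of $\M$ nearest to $y$.
\end{itemize}
All other computation is free. The algorithm is fixed before $\xi$ is chosen, but $\theta$ may be an arbitrary function of $\xi$ and of the data distribution. Thus $\theta$ stands for the network weights and any stored data, and training is unrestricted.

A query is much more informative than an evaluation of $\xi$ and $\nabla\xi$, which strengthens the lower bounds. Our hard manifolds lie in the ball of radius $1.01\tau$, so exact projection is available on a ball that contains them with room to spare. The upper bound does not use nearest points.

\section{Method}

\subsection{Projection scheme away from the manifold.}
A parallel algorithm has to evaluate a step of \eqref{chain} at a provisional state, which need not lie on $\M$. We let such a state move along its own level set. For $|\xi(x)|\le\tau/(2K)$ and $|v|\le2r$, let $\Gamma(x,v)$ be the unique vector $w$ in the range of $\nabla\xi(x)$ with
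\begin{equation}\label{gamma}
\xi(x+v+w)=\xi(x)+\nabla\xi(x)^\top v,\qquad |w|\le|v|.
\end{equation}
Write $[u]_r$ for the projection of $u$ onto the ball of radius $r$, and let $\chi_0(x)=(1-2K|\xi(x)|/\tau)_+$. Define
\begin{equation}\label{increment}
v_k(x)=[\sigma_kP(x)z_k]_r+\sigma_k^2P(x)b_k(x),\qquad
F_k(x)=\chi_0(x)\big(v_k(x)+\Gamma(x,v_k(x))\big),
\end{equation}
with $F_k(x)=0$ when $\chi_0(x)=0$. If $\sigma_k^2|b_k|\le r$, then $F_k(x)$ is well defined and one query at $x$ determines it.

\subsection{Parallel simulation.}
Algorithm~\ref{algo} draws all the noise in advance and then updates the whole trajectory repeatedly. Each sweep is one round of $N$ queries.

\begin{algorithm}[ht]
\caption{Sampling a trajectory in parallel}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^{(0)}\in\M$, step sizes $\sigma_k$, drifts $b_k$, number of sweeps $R$
\STATE draw $z_0,\dots,z_{N-1}$ and set $y^0_k=x^{(0)}$ for $0\le k\le N$
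\FOR{$j=0$ to $R-1$}
\STATE compute $F_k(y^j_k)$ for all $k<N$ in parallel
\STATE set $y^{j+1}_k=x^{(0)}+\sum_{i<k}F_i(y^j_i)$ for $0\le k\le N$
\ENDFOR
\STATE \textbf{Return} $(y^R_0,\dots,y^R_N)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}

Our first result bounds the number of sweeps in terms of the total time.

\begin{theorem}\label{thm-upper}
Let $\xi$ be $(K,\tau)$-regular and $0<\varepsilon\le1/2$. Assume that $b_k$ is $\Lambda_k$-Lipschitz and $|b_k|\le\tau\Lambda_k$ on $\R^n$. There are constants $c,C$, depending only on $K$, such that if
\begin{equation}\label{steps}
\sigma_k^2\big(d+\tau^2\Lambda_k+\log(N/\varepsilon)\big)\le c\tau^2\ \text{ for all }k,
\qquad
R\ge C\Big(\frac{dT}{\tau^2}+\sum_k\sigma_k^2\Lambda_k+\log\frac1\varepsilon\Big),
\end{equation}
then $\max_k|y^R_k-x^{(k)}|\le\varepsilon\tau$ with probability at least $1-\varepsilon$. If only evaluations of $\xi$ and $\nabla\xi$ are available, the same holds with $O(\log(R+\log N))$ rounds per sweep.
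\end{theorem}

The main result is that the term $dT/\tau^2$ cannot be improved by any method.

\begin{theorem}\label{thm-lower}
There are absolute constants $K_0,c,C$ with the following property. Let $d\ge2$, $\tau>0$, $T\ge C\tau^2/d$, and let $B\ge2$ be an integer. For some
\[
n\le Cd^4\big(dT/\tau^2+\log(dB)\big)^2,
\]
there is a random $(K_0,\tau)$-regular function $\xi$ on $\R^n$, whose zero set $\M$ is diffeomorphic to the $d$-sphere, together with a finitely supported distribution $q_0$ on $\M$ and sets $A(x)\subset\M$, such that the following statements hold.
\begin{enumerate}
\item[(a)] Let $x\in\operatorname{supp}q_0$. Every projection chain from $x$ with zero drift, total time $T$ and $\sigma_k^2(d+\log N)\le c\tau^2$ ends in $A(x)$ with probability at least $0.9$. So does Brownian motion from $x$ at time $T$.
\item[(b)] Fix a generator with $S,Q\le B$ and $R\le c\,dT/\tau^2$. With probability at least $0.99$ over $\xi$, its output $Y$ on input $x\sim q_0$ satisfies
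\[
\mathbb{P}\big(\dist(Y,A(x))<\tau/100\big)\le0.1\qquad\text{for every }\theta.
\]
\end{enumerate}
\end{theorem}

Say that a generator \emph{samples the chain} on $\M$ if, for some $\theta$ and every input $x^{(0)}\in\M$, its output can be coupled with $x^{(N)}$ so that their distance is less than $\tau/100$ with probability at least $0.99$. Such an output is that close to $A(x^{(0)})$ with probability at least $0.89$. Combining Theorem~\ref{thm-lower} with Theorem~\ref{thm-upper} for $\varepsilon=1/200$, we obtain the exact order of the sequential cost.

\begin{corollary}
There are absolute constants $c,C$ for which the following holds. Consider a driftless chain with $d\ge2$, $T\ge C\tau^2/d$ and $\sigma_k^2(d+\log N)\le c\tau^2$. Fix any budget $B\ge CNdT/\tau^2$ for $S$ and $Q$. The least number of rounds that suffices to sample the chain on all $d$-dimensional $(K_0,\tau)$-regular level sets, in all ambient dimensions, is
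\[
\Theta(dT/\tau^2).
\]
In particular, it is $\Theta(N)$ if $\sigma_k^2=c\tau^2/(d+\log N)$ and $N\le e^d$.
\end{corollary}

We now turn from noising to generation. The next theorem shows that the walk remains necessary for uniform data on a surface that mixes rapidly from every starting point.

\begin{theorem}\label{thm-surface}
There are absolute constants $K_0,c,C$ and, for infinitely many $n$, a random $(K_0,1)$-regular function $\xi$ on $\R^n$ whose zero set $\M$ is a closed connected surface with the following properties. Let $\mu$ be the uniform distribution on $\M$.
\begin{enumerate}
\item[(a)] For some $\sigma^2\asymp1/n$ and $N\asymp n^2$, the driftless chain from any point of $\M$ has an endpoint law within $0.01$ of $\mu$ in total variation. Algorithm~\ref{algo} samples this chain in $O(n)$ rounds.
\item[(b)] Fix a generator without input, with $S,Q\le e^{cn}$ and $R$ rounds. With probability at least $0.99$ over $\xi$, for every $\theta$ there is a union $U$ of at most $C(1+S/n)$ geodesic balls of radius $C(R+1)$ such that the output $Y$ satisfies
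\[
\mathbb{P}\big(\dist(Y,\M\setminus U)<1/100\big)\le0.1 .
\]
If $R\le cn$, then $\mu(U)\le e^{-cn}$.
\item[(c)] Let $p_t$ be the density of $Y_t=X+\sqrt t\,Z$, where $X\sim\mu$ and $Z\sim\mathcal N(0,I_n)$ are independent. There is $t_0\asymp1/n$ with the following property. Fix a generator $s_\theta(y,t)$ with $S,Q\le e^{cn}$ and any number of rounds. With probability at least $0.99$ over $\xi$,
\[
\int_{t_0}^{4t_0}\E\,\big|s_\theta(Y_t,t)-\nabla\log p_t(Y_t)\big|^2\,dt\ge cn\qquad\text{for every }\theta .
\]
\end{enumerate}
\end{theorem}

For uniform data the Riemannian score vanishes at all times, so part (a) describes an RDDPM with nothing to learn. Part (b) applies to flows, distilled models, and ambient diffusions followed by projection. With at most $cn$ rounds, their output is at total variation distance at least $0.8$ from $\mu$ for large $n$. The same is true for every data distribution with $dq_0/d\mu\le e^{cn/2}$.

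Part (c) is a statement about the score. It does not exclude an ambient sampler that ignores the score and imitates the walk. It also relies on nearest points being available only in a bounded region, since the nearest point to $Y_t$ itself is a good denoiser.

The proof of Theorem~\ref{thm-upper} is in Appendix~\ref{app-upper}. Theorems~\ref{thm-lower} and~\ref{thm-surface} are proved in Appendix~\ref{app-lower}, using the manifolds of the next section. By scaling, we take $\tau=1$ from now on.

\section{Hard instances}

We cover a manifold by cells and let a random label determine where each cell sits in the ambient space. The local geometry does not depend on the labels, so the projection chain is unaffected by them. A generator, however, has almost no chance of finding a label except by coming from a neighboring cell.

\subsection{Level sets with hidden labels.}\label{subsec-template}
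A \emph{template} consists of a $(d+1)$-dimensional manifold $W$ with a global frame $E(x):\R^{d+1}\to T_xW$ and a pseudometric $\varrho_*$, smooth maps $f:W\to[-1,1]$ and $\Phi_0:W\to\R^{n_0}$, and a finite family $\varphi=(\varphi_p)_{p\in V}$ of smooth nonnegative functions with $\sum_p\varphi_p^2=1$. The \emph{cell} $p$ is the set $\{\varphi_p>0\}$, and it has a color $\col(p)\in\{1,\dots,\nu\}$. We require the following conditions, for some constant $C_0\ge\nu$.
\begin{enumerate}
\item[(T1)] The set $W_*=\{f\le3/4\}$ is compact, $M_0=\{f=0\}$ is connected, and $|\Phi_0|\le1/100$. There are $p_0\in V$ and $o\in M_0$ with $\varphi_{p_0}(o)=1$.
\item[(T2)] Distinct cells of the same color have disjoint closures. Each cell meets at most $C_0$ cells and has $\varrho_*$-diameter at most $1$.
\item[(T3)] Every $x\in W_*$ has a chart $\iota_x$, defined on the ball of radius $1/C_0$, with $\iota_x(0)=x$ and $D\iota_x(0)=E(x)$. In this chart, the derivatives of $f,\Phi_0,\varphi,E$ of orders $1$ to $4$ are bounded by $C_0$. Moreover, $\sigma_{\min}(D\Phi_0)\ge1/C_0$, and $|Df|\ge1/C_0$ where $|f|\le1/2$.
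\item[(T4)] If $x\in W_*$ and $x'\in W$ share a cell and $|\Phi_0(x)-\Phi_0(x')|<C_0^{-2}$, then $x'=\iota_x(v)$ with $|v|\le C_0|\Phi_0(x)-\Phi_0(x')|$.
\end{enumerate}

Set $g_{p_0}=0$, and draw the other \emph{labels} $g_p$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Define
\begin{equation}\label{embedding}
G(x)=\sum_p\varphi_p(x)\,e_{\col(p)}\otimes g_p\in(\R^m)^\nu,\qquad \Phi=(\Phi_0,G).
\end{equation}
Near any point, the nonzero vectors $e_{\col(p)}\otimes g_p$ that contribute are orthonormal. Hence $|G|\le1$, with equality outside the cell $p_0$, and $G$ pulls the Euclidean metric back to $\sum_{p\ne p_0}d\varphi_p^2$. Put
\[
\delta=0.4/\sqrt\nu,\qquad \vartheta=e^{-m\delta^2/32}.
\]
We call the labels \emph{good} if $|\langle g_p,g_{p'}\rangle|\le\delta^2/32$ for all $p\neq p'$. By Hoeffding's inequality, this has probability at least $1/2$ when $m\ge C\log(2|V|)$, where $C$ depends only on $\nu$.

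\begin{proposition}\label{prop-levelset}
For good labels, $\Phi$ embeds $M_0$, and there is a $(K,1)$-regular function $\xi(y,a)$ on $\R^{n_0+\nu m}\times\R^{d+1}$ with zero set $\M=\Phi(M_0)\times\{0\}$. The value $\xi(y,a)$ depends on the labels only through the restriction of $\Phi$ to $\{x:|\Phi(x)-y|\le1/100\}$, and it is constant outside the ball of radius $2$. The inverse of $\Phi$ extends to a neighborhood of $\Phi(M_0)$ of fixed radius, with three bounded derivatives in the charts $\iota_x$. This radius, these bounds and $K$ depend only on $C_0$.
\end{proposition}

The random constraints in our theorems are obtained by conditioning the labels to be good. We identify $x\in M_0$ with $(\Phi(x),0)\in\M$.

Run $\kappa$ independent copies of a generator, on inputs $x_1,\dots,x_\kappa\in M_0$ chosen independently of the labels. If there is no input, set $x_i=o$. We call the run \emph{scattered} if the outputs are within $1/100$ of points $x_1',\dots,x'_\kappa\in M_0$ such that
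\[
\varrho_*(x_i',x_j')>2R+2\quad(i\ne j),\qquad
\varrho_*\big(x_i',\{o,x_1,\dots,x_\kappa\}\big)>R+1\quad(1\le i\le\kappa).
\]

\begin{proposition}\label{prop-scatter}
There is $C_*$, depending only on $C_0$, with the following property. Let $J=C_*\kappa(Q+1)$, and assume that $\gamma:=J|V|\vartheta\le1/2$. For each fixed $\theta$, the probability that the labels are good and the run is scattered is at most $2\gamma^\kappa$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app-lemmas}. The decay in $\kappa$ is what allows a union bound over all trained parameters.

\subsection{A doubled hyperbolic ball.}\label{subsec-hyperbolic}
Brownian motion in $d$-dimensional hyperbolic space escapes at a speed of order $d$. This is the source of the factor $d$ in Theorem~\ref{thm-lower}, provided that the template constant $C_0$ is independent of $d$.

Write the hyperbolic metric as $g_{\mathbb H}=ds^2+e^{2s}|du|^2$, with $(s,u)\in\R\times\R^{d-1}$. Its distance $\varrho$ satisfies
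\begin{equation}\label{cosh}
\cosh\varrho\big((s,u),(s',u')\big)=\cosh(s-s')+\tfrac12e^{s+s'}|u-u'|^2 .
\end{equation}
Let $\varrho_0$ be the distance to $(0,0)$. For a large integer $L$, take
\[
W=\{(s,u,w):\varrho_0(s,u)<L+3,\ |w|<3\},\qquad o=(0,0,0).
\]
On $W$ we have $|s|\le L+3$ and $|u|\le e^{L+3}$. The frame is $(\partial_s,e^{-s}\partial_u,\partial_w)$, and the chart at $(s,u,w)$ is $(s',u',w')\mapsto(s+s',u+e^{-s}u',w+w')$. These charts are restrictions of isometries. For $|s|\le1$, the derivatives of \eqref{cosh} in $(s,u)$ of order at most $4$ are bounded by $C\cosh\varrho$. Therefore $\log\cosh\varrho(\cdot,x')$ has derivatives of orders $1$ to $4$ bounded by an absolute constant in all charts, and so does $\varrho_0$ where $\varrho_0\ge1$.

Fix a smooth function $f_0:\R^2\to[-1,1]$ whose zero set consists of the half-lines $(-\infty,0]\times\{0,1\}$ and an arc in $[0,1]^2$ that joins them. We choose it independent of the first variable when that variable is negative, equal to $1$ outside $(-\infty,2]\times[-2,2]$, and without critical points in $\{|f_0|\le1/2\}$. Set $f=f_0(\varrho_0-L,w)$. Then $M_0$ is a $d$-sphere, and it contains the \emph{sheet} $\{w=0,\ \varrho_0<L\}$.

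Fix a smooth $\eta\ge0$, supported in $[-3/4,3/4]$, with $\sum_{j\in\mathbb Z}\eta(s-j)^2=1$. Let
\[
\varphi_{(j,l)}=\eta(s-j)\,\eta(e^ju_1-l),\qquad p_0=(0,0),
\]
and keep the indices whose cell meets $W$. Then $|V|\le e^{3L}$ for large $L$. The color is $(j,l)\bmod2$, so $\nu=4$. Let $\varrho_*$ be one third of the distance between the projections $(s,u_1)$ in the hyperbolic plane. Condition (T2) holds, and
\begin{equation}\label{pseudo}
|s-s'|\le3\varrho_*\le\varrho .
\end{equation}

Let $\lambda\ge1$ be an absolute constant, to be fixed below. Take $\Psi$ from Lemma~\ref{lem-torus}, with $D_0=400\lambda e^{3L}$, and put $\Psi_\lambda(y)=\Psi(400\lambda y)/400$. With $\alpha(s)=e^s\eta(s)$, define
\[
\Phi_0(s,u,w)=\Big(\Psi_\lambda(s,0,w),\ \big(\alpha(s-j)\,\Psi_\lambda(0,e^ju,0)\big)_{|j|\le L+4}\Big).
\]
Then $|\Phi_0|^2\le(1+e^{3/2})/400^2$, which completes (T1), and $n_0\le Cd^4L(L+\log d)$. Since $|\Psi_\lambda|$ is constant and $\sum_j\alpha(s-j)^2e^{2j}=e^{2s}$, the map $\Phi_0$ induces the metric
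\[
\lambda^2(g_{\mathbb H}+dw^2)+400^{-2}\sum_j\alpha'(s-j)^2\,ds^2 .
\]
Only indices with $|j-s|\le2$ contribute in a chart centered at height $s$, so (T3) follows.

To check (T4), suppose that $\epsilon=|\Phi_0(x)-\Phi_0(x')|$ is small. By \eqref{separation}, the first block gives $|s-s'|+|w-w'|\le C\epsilon$. A block with $\eta(s-j)^2\ge1/2$ then gives $e^s|u-u'|\le C\epsilon$. Thus we have a template, and $C_0$ depends only on $\lambda$.

On the sheet, $\Phi$ induces the metric $\lambda^2g_{\mathbb H}+h$, where
\[
h=400^{-2}\sum_j\alpha'(s-j)^2ds^2+\sum_{p\ne p_0}d\varphi_p^2 .
\]
The tensor $h$ and its first derivative are bounded in the charts, independently of $\lambda$, $d$ and $L$. By the Koszul formula, the Levi-Civita connection differs from the hyperbolic one by $O(\lambda^{-2})$ in operator norm. The hyperbolic Hessian of $s$ is $g_{\mathbb H}-ds^2$. We can therefore fix $\lambda$ so that, for all $d\ge2$,
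\begin{equation}\label{laplace}
\lambda^2\Delta_\M s=d-1+O(d\lambda^{-2})\ge d/4\qquad\text{on the sheet.}
\end{equation}

\subsection{Expander surfaces.}\label{subsec-expander}
Fix a smooth handlebody of genus two in $\R^3$, with boundary $\Sigma$. Fix two tubular neighborhoods $O\Subset O'$ of the handlebody inside the ball of radius $1/100$. Let $f_0$ be a smooth truncation, with values in $[-1,1]$, of a large multiple of the signed distance to $\Sigma$, equal to $1$ outside a compact subset of $O$. Cover $\overline O$ by open balls $B_1,\dots,B_\nu\Subset O'$. Choose smooth functions that are positive exactly on these balls and whose squares sum to $1$ near $\overline O$. We arrange that a nonempty open piece of $\Sigma$, called the \emph{core}, meets no ball other than $B_1$.

The group $\pi_1(O')$ is free on two generators. For each large $D$, choose two permutations of $D$ points whose $4$-regular Schreier graph has a spectral gap bounded below independently of $D$; random permutations have this property \cite{friedman}. They define a covering of $O'$ of degree $D$. Let $W$ be the preimage of $O$, let $\Phi_0$ be the covering map, and let $\varrho_*$ be the path metric of the covering. Lift $f_0$ and the standard frame. The $D$ lifts of $B_i$ give the cells of color $i$, so $|V|=\nu D$. Choose $o$ above the core. The surface $M_0$ is connected because $\pi_1(\Sigma)\to\pi_1(O')$ is onto. This is a template with $d=2$ and an absolute constant $C_0$.

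We record three properties of $\M$, all uniform in $D$, $m$ and the good labels.
\begin{enumerate}
\item[(E1)] At a fixed scale, $\M$ is locally congruent to one of two fixed surfaces: the graph over $\Sigma$ of the $\nu$ partition functions, or the same graph with the first function omitted. In particular, $\M$ has bounded geometry of all orders, its area is of order $D$, and a geodesic ball of radius $\rho$ has area at most $Ce^{C\rho}$.
\item[(E2)] Geodesic distance on $\M$ is at most $C(\varrho_*+1)$, since both metrics are quasi-isometric to the Schreier graph.
\item[(E3)] The spectral gap of $\Delta_\M$ is at least $c$. Indeed, finite coverings of a fixed closed manifold have a uniform spectral gap whenever their Schreier graphs do \cite{brooks}, and the metric of $\M$ is uniformly bi-Lipschitz to the one lifted from $\Sigma$.
\end{enumerate}

\section{Conclusion}
For regular black-box constraints and small steps, the worst-case sequential cost of the driftless forward process of an RDDPM is $\Theta(dT/\tau^2)$ once $T\gtrsim\tau^2/d$, and training does not reduce it. There are also surfaces on which the projection chain is efficient, while generation in few rounds and Euclidean score estimation require exponentially many parameters or queries. A simulation-free method must therefore use more structure than regularity of the constraint. We do not know whether comparable lower bounds hold for hypersurfaces, or whether the factor $d$ persists when the only task is to sample the uniform distribution on a manifold with mixing time $T$.

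\appendix

\section{Proof of the upper bound}\label{app-upper}

In this appendix constants depend only on $K$. We write $\Omega=\{|\xi|\le1/(2K)\}$, and $\|\cdot\|_p$ denotes the $L^p$ norm over the noise.

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Let $a_k=\sigma_k^2(d+\Lambda_k)\le1$ and $t_k=\sum_{i<k}a_i$. Define the \emph{clipped chain} by $\bar x_0=x^{(0)}$ and $\bar x_{k+1}=\bar x_k+F_k(\bar x_k)$. It stays on $\M$, and it agrees with \eqref{chain} unless $|\sigma_kP(\bar x_k)z_k|>r$ for some $k$. For a projection $P$ of rank $d$, we have $\mathbb{P}(|Pz_k|>\sqrt d+u)\le e^{-u^2/2}$. By \eqref{steps}, the two chains therefore agree with probability at least $1-\varepsilon/2$.

For $x,x'\in\Omega$, the matrix $P(x)-P(x')$ has rank at most $2d$. By Lemma~\ref{lem-projection} below, its Frobenius norm is at most $C\sqrt d\,|x-x'|$. Since clipping is $1$-Lipschitz,
\[
\|v_k(x)\|_4\le C\sqrt{a_k},\qquad \|v_k(x)-v_k(x')\|_4\le C\sqrt{a_k}\,|x-x'| .
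\]
Split $F_k=F_k'+F_k''$, where $F'_k(x)=\chi_0(x)[\sigma_kP(x)z_k]_r$. This term is odd in $z_k$ and so has mean zero. The cutoff $\chi_0$ is Lipschitz and vanishes outside $\Omega$. The last display and \eqref{gamma-bounds} thus give, for all $x,x'\in\R^n$,
\begin{equation}\label{lipschitz}
\|F'_k(x)-F'_k(x')\|_2\le C\sqrt{a_k}\,|x-x'|,\qquad
\|F''_k(x)-F''_k(x')\|_2\le Ca_k|x-x'| ,
\end{equation}
as well as $\|F_k'(x)\|_2\le C\sqrt{a_k}$ and $\|F_k''(x)\|_2\le Ca_k$.

Both $y^j_k$ and $\bar x_k$ depend only on $z_0,\dots,z_{k-1}$. Put $e_j(k)=\|\max_{i\le k}|y^j_i-\bar x_i|\,\|_2$. Doob's inequality and \eqref{lipschitz} yield
\[
e_{j+1}(k)\le C\Big(\sum_{i<k}a_ie_j(i)^2\Big)^{1/2}+C\sum_{i<k}a_ie_j(i).
\]
For $\beta\ge1$, let $m_j=\max_ke^{-\beta t_k}e_j(k)$. Since $\sum_{i<k}a_ie^{\beta t_i}\le e^{\beta t_k}/\beta$, we get
\[
m_{j+1}\le C(\beta^{-1/2}+\beta^{-1})m_j\le m_j/2
\]
for a large constant $\beta$. Also $e_0(k)\le C(\sqrt{t_k}+t_k)$, so $m_0\le C$. Hence $e_R(N)\le C2^{-R}e^{\beta t_N}\le\varepsilon^2/2$ under \eqref{steps}. Markov's inequality proves the first claim.

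If each $\Gamma$ is computed only to accuracy $\epsilon'$, the iterates remain adapted and $m_{j+1}\le m_j/2+N\epsilon'$. The choice $\epsilon'=\varepsilon^2e^{-\beta t_N}/(4N)$ gives $e_R(N)\le\varepsilon^2$, which is still sufficient. Newton's method reaches this accuracy in $O(\log\log(1/\epsilon'))=O(\log(R+\log N))$ iterations.
\end{proof}

It remains to prove the lemma on the projection scheme.

\begin{lemma}\label{lem-projection}
The map $P$ is $C$-Lipschitz on $\Omega$. For $x\in\Omega$ and $|v|\le2r$, equation \eqref{gamma} has a unique solution, and Newton's method started at $w=0$ converges to it quadratically. The first three derivatives of $\Gamma$ in $v$ are bounded by $C$, and
\begin{equation}\label{gamma-bounds}
\begin{gathered}
|\Gamma(x,v)|\le C|v|^2,\\
|\Gamma(x,v)-\Gamma(x',v')|\le C(|v|+|v'|)^2|x-x'|+C(|v|+|v'|)|v-v'| .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
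Let $H=\nabla\xi(\nabla\xi^\top\nabla\xi)^{-1}$. On $\{|\xi|\le1/K\}$ we have $\|H\|\le K$, and $H$ and $P$ have bounded derivatives. This set contains every segment of length at most $1/(2K^2)$ that starts in $\Omega$. Being bounded, $H$ and $P$ are therefore Lipschitz on $\Omega$.

Put $\mathcal E(x,u)=\xi(x+u)-\xi(x)-\nabla\xi(x)^\top u$. By \eqref{regular},
\[
|\mathcal E|\le K|u|^2/2,\qquad\|\partial_u\mathcal E\|\le K|u|,\qquad\|\partial_x\mathcal E\|\le K|u|^2/2 .
\]
Equation \eqref{gamma} is equivalent to $w=-H(x)\mathcal E(x,v+w)$. The right-hand side maps the ball $\{|w|\le|v|\}$ into itself, with Lipschitz constant at most $2K^2|v|\le1/100$. This gives existence, uniqueness and the first bound in \eqref{gamma-bounds}. Subtracting the fixed point equations for $(x,v)$ and $(x',v')$ gives the second. Differentiating the equation bounds the derivatives in $v$. Finally, on the range of $\nabla\xi(x)$, the derivative of $w\mapsto\xi(x+v+w)$ is $K$-Lipschitz, and its inverse has norm at most $2K$ for $|w|\le4r$. The Newton errors thus satisfy $\epsilon_{i+1}\le K^2\epsilon_i^2$, with $K^2\epsilon_0\le1/200$.
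\end{proof}

\section{Proofs of the lower bounds}\label{app-lower}

We deal with training through the following observation. Suppose that an event concerning $\kappa$ copies of a generator occurs together with good labels with probability at most $\pi$, for each fixed $\theta$. Call good labels \emph{exceptional} if, for some $\theta$, the event has conditional probability at least $20^{-\kappa}$ given the labels. If good labels have probability at least $1/2$, then Markov's inequality and a union bound over $\theta$ give
\begin{equation}\label{amplify}
\mathbb{P}(\text{exceptional}\mid\text{good})\le2\cdot2^S\,20^\kappa\,\pi .
\end{equation}
This is less than $0.01$ when $\kappa\ge\max(S,2)$ and $\pi\le2\cdot10^{-3\kappa}$.

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
We use the template of Section~\ref{subsec-hyperbolic} and write $\ell=dT$. Take $K_0$ from Proposition~\ref{prop-levelset}, enlarged so that a step of the clipped chain of Appendix~\ref{app-upper} stays within one chart.

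\emph{Speed of the chain.} Let $x$ be a point of the sheet with $s(x)=0$. Let $\psi$ be either $s$ or $\log\cosh\varrho(\cdot,x)$. By Proposition~\ref{prop-levelset}, $\psi$ extends to a neighborhood of the sheet with three bounded derivatives. Let $x'$ be a point of the sheet with $\varrho_0(x')<L-1$, and let $v\in T_{x'}\M$ with $|v|\le r$. The curve $t\mapsto x'+tv+\Gamma(x',tv)$, $0\le t\le1$, lies in $\M$. It has initial velocity $v$ and normal initial acceleration (compare \cite{absil}), and its $j$th derivative is $O(|v|^j)$ for $j\le3$. Hence
\[
\psi\big(x'+v+\Gamma(x',v)\big)-\psi(x')=d\psi(v)+\tfrac12\Hess\psi(v,v)+O(|v|^3).
\]
The clipped Gaussian $v=[\sigma_kP(x')z_k]_r$ is isotropic in $T_{x'}\M$. For small $c$ it satisfies $\sigma_k^2d/2\le\E|v|^2\le\sigma_k^2d$ and $\E|v|^3\le C(\sigma_k^2d)^{3/2}$. The increment of $\psi$ therefore has second moment at most $C\sigma_k^2d$, and mean
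\[
\frac{\E|v|^2}{2d}\,\Delta_\M\psi(x')+O\big((\sigma_k^2d)^{3/2}\big).
\]
By \eqref{laplace}, and for small $c$, there are absolute constants $0<c_1\le1$ and $C_1\ge2$ with the following property. The mean is at least $2c_1\sigma_k^2d$ for $\psi=s$, and at most $(C_1-1)\sigma_k^2d$ for $\psi=\log\cosh\varrho(\cdot,x)$.

Assume that $\varrho_0(x)+C_1\ell<L-1$, and stop the chain when its $\varrho$-distance from $x$ exceeds $C_1\ell$. By Doob's inequality, with probability at least $0.98$ the martingale parts of both functions stay below $C\sqrt\ell$ in absolute value. Recall that $\log\cosh\varrho\ge\varrho-1$. If $\ell$ exceeds a large constant, then on this event the chain is never stopped, and it ends in
\[
A(x)=\{x'\text{ in the sheet}:\ \varrho(x',x)\le C_1\ell,\ s(x')\ge c_1\ell\}.
\]
As in Appendix~\ref{app-upper}, clipping changes the chain with probability at most $0.01$. For Brownian motion, It\^o's formula gives drift $\frac12\Delta_\M\psi$ and quadratic variation at most $CT$, and the same argument applies.

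\emph{Choice of the data.} Let $q_0$ be uniform on the $20B$ points of the sheet with $s=0$ and $u=ie^{2C_1\ell}e_1$, where $1\le i\le20B$. Put $L=\lceil5C_1\ell+2\log(40B)+10\rceil$. Two points at height $0$ have distance $2\operatorname{arsinh}(|u-u'|/2)$, which lies between $2\log|u-u'|$ and $2\log(1+|u-u'|)$. Thus $\varrho_0(x)+C_1\ell<L-1$ for every data point $x$, and (a) follows.

Distinct data points have $\varrho_*$-distance at least $4C_1\ell/3$. By \eqref{pseudo}, their sets $A(x)$ have $\varrho_*$-distance at least $2C_1\ell/3$. Moreover, each $A(x)$ has $\varrho_*$-distance at least $c_1\ell/3$ from $o$ and from all data points. We choose the constants of the theorem so that $R+1<c_1\ell/3$.

\emph{The lower bound.} Let $\kappa=B$, and let $m$ be a large constant multiple of $L$. Then good labels have probability at least $1/2$, and $\gamma\le10^{-3}$ in Proposition~\ref{prop-scatter}. The dimension $n=n_0+4m+d+1$ obeys the stated bound.

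Suppose that the inequality in (b) fails for some good labels and some $\theta$. Run $\kappa$ copies on independent inputs from $q_0$. Given the earlier copies, each copy receives a new data point $x$ and ends within $1/100$ of $A(x)$ with probability at least $0.1-\kappa/(20B)=1/20$. If all copies do so, the run is scattered. The labels are thus exceptional for the event of a scattered run. Proposition~\ref{prop-scatter} and \eqref{amplify} prove (b).
\end{proof}

Next, we prove the separation on surfaces.

\begin{proof}[Proof of Theorem~\ref{thm-surface}]
We use the template of Section~\ref{subsec-expander}, so that $n=\nu m+6$. Let $m$ be large and $D=\lceil e^{\gamma_0m}\rceil$, where $\gamma_0$ is a small absolute constant. Take $c$ so small that $S,Q\le D^{1/4}$. We will use $\kappa\le CD^{1/4}$ copies. If $\gamma_0$ is small, then good labels have probability at least $1/2$, and
\begin{equation}\label{budget}
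J\le CD^{1/2},\qquad\gamma\le\vartheta^{3/4}.
\end{equation}

(a) By (E1) and (E3), the law of Brownian motion at time $T\ge1$ is within $C\sqrt D\,e^{-cT}$ of $\mu$ in total variation, from any starting point. This is at most $0.005$ for a suitable $T\asymp n$.

We compare one step of the chain, with $\sigma^2=h$, to the heat kernel at time $h$. A comparison of this kind for geodesic steps appears in \cite{xu}. Let $\rho$ be the geodesic distance from $x$ to $y$, and let $\phi_h=(2\pi h)^{-1}e^{-\rho^2/(2h)}$. All the following estimates are uniform by (E1). Both kernels give mass $O(h^{10})$ to $\{\rho>h^{2/5}\}$. On the complement, the short-time expansion of the heat kernel \cite[Chapter VI]{chavel} is
\[
\phi_h\big(1+O(h+\rho^2)\big)+O(h^{10}).
\]
Let $U_x$ be a matrix whose columns are an orthonormal basis of $T_x\M$. Apart from a measure of mass $e^{-c/h}$, the projection step has the density computed in \cite[Section 3.1]{rddpm}, which for $\rho\le h^{2/5}$ is
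\[
(2\pi h)^{-1}e^{-|P(x)(y-x)|^2/(2h)}\,|\det(U_x^\top U_y)|=\phi_h\big(1+O(\rho^2+\rho^4/h)\big).
\]
Here we used $|P(x)(y-x)|^2=\rho^2+O(\rho^4)$ and $|\det(U_x^\top U_y)|=1+O(\rho^2)$. The squared Hellinger distance between the kernels is therefore $O(h^2)$. The Hellinger affinity of the two $N$-step path laws is then at least $(1-Ch^2)^N$, so their total variation distance is at most $C\sqrt{Nh^2}=C\sqrt{Th}$. Taking $h=T/N$ to be a small multiple of $1/n$ proves the first claim. The second follows from Theorem~\ref{thm-upper}.

(b) Let $\kappa=\lceil C_2(1+S/m)\rceil$. By \eqref{budget}, we can choose $C_2$ so that \eqref{amplify}, with $\pi=2\gamma^\kappa$, is less than $0.01$. Fix good labels that are not exceptional for the event of a scattered run, and fix $\theta$. We claim that there is a set $\mathcal Z\subset M_0$ of at most $\kappa$ points such that
\[
\mathbb{P}\Big(\dist\big(Y,\{x\in M_0:\varrho_*(x,\mathcal Z)>2R+2\}\big)<1/100\Big)\le0.1 .
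\]
Otherwise, start with $\mathcal Z=\{o\}$ and examine $\kappa$ independent outputs in turn. Each is, with conditional probability more than $0.1$, within $1/100$ of a point at $\varrho_*$-distance more than $2R+2$ from $\mathcal Z$. Add that point to $\mathcal Z$ and continue. The run is then scattered with probability at least $10^{-\kappa}$, a contradiction.

Let $U$ be the union of the geodesic balls of radius $C(R+1)$ around $\mathcal Z$. By (E2), it has the required property. By (E1), $\mu(U)\le C\kappa e^{C(R+1)}/D$, which is at most $e^{-cn}$ if $R\le cn$ and $c$ is small.

(c) Define the constant $\beta$ by $2^{\beta m}=\vartheta^{-1/4}$, and let $t_0=4/(\beta^2m)$. Draw $t$ from the density proportional to $t^{-2}$ on $[t_0,4t_0]$, and consider the denoiser $\widehat X=Y_t+t\,s_\theta(Y_t,t)$.

Let $V_1$ be the set of the $D-1$ cells of color $1$ other than $p_0$. With probability at least an absolute constant $c_2$, the point $X$ lies above the core and in a cell $p\in V_1$. Condition on this event. Then $p$ is uniform on $V_1$ and independent of the base point $\bar x\in\Sigma$, and $X=(\bar x,e_1\otimes g_p,0)$.

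The two Gaussian laws $\mathcal N(\pm m^{-1/2},t)$ have total variation distance at most $(mt)^{-1/2}\le\beta/2$. They are therefore mixtures with a common component of weight $1-\beta/2$. Consequently, $Y_t$ can be generated from independent randomness and the coordinates of $g_p$ in a random set $I$, which contains each index independently with probability $\beta/2$. For large $m$, we have $|I|\le\beta m$ with probability at least $0.99$.

Take $\kappa=\max(S,2)$ independent copies of this experiment. Consider the event that the cells $p_i$ are distinct, and that $|I_i|\le\beta m$ and $|\widehat X_i-X_i|\le1/2$ for all $i$. Simulate the copies in the game of Appendix~\ref{app-lemmas}, using Lemma~\ref{lem-simulation}. At the end, guess the first label block of each $\widehat X_i$ whose norm is at most $4$. On our event this block has inner product at least $1/2\ge\delta$ with $g_{p_i}$, so every $p_i$ is exposed. Condition on all randomness other than the labels and the $p_i$. By Lemma~\ref{lem-game}(ii) and \eqref{budget}, for fixed $\theta$ the event occurs together with good labels with probability at most
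\[
2\big(CD^{-1/2}+\vartheta^{1/2}\big)^\kappa\le2\cdot10^{-3\kappa}.
\]
Suppose that, for given labels and $\theta$, one copy has $|\widehat X-X|\le1/2$ with probability more than $0.1$. Then the event has probability at least $(0.09-\kappa/|V_1|)^\kappa\ge20^{-\kappa}$, so the labels are exceptional. We now apply \eqref{amplify} and remove the conditioning on the core. With probability at least $0.99$ over $\xi$,
\begin{equation}\label{mse}
\E|\widehat X-X|^2\ge c_2/5\qquad\text{for every }\theta .
\end{equation}

On the other hand, let $X^*$ be a point of $\M$ nearest to $Y_t$. Then
\[
|X^*-X|^2\le2\sqrt t\,\langle Z,X^*-X\rangle\le4\sqrt t\,\sup_{x\in\M}|\langle Z,x\rangle| .
\]
By \eqref{embedding}, the supremum has expectation at most $C\sqrt{\log|V|}$. The error of the optimal denoiser $\E[X|Y_t]$ is thus at most $C\sqrt{\gamma_0}/\beta\le c_2/10$, if $\gamma_0$ is small. For each $t$, Tweedie's formula $\E[X|Y_t]=Y_t+t\nabla\log p_t(Y_t)$ gives
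\[
t^2\,\E|s_\theta-\nabla\log p_t|^2=\E|\widehat X-X|^2-\E\big|\E[X|Y_t]-X\big|^2 .
\]
Integrating against $t^{-2}dt$ and using \eqref{mse}, we obtain the lower bound $\frac{c_2}{10}\cdot\frac{3}{4t_0}\ge cn$.
\end{proof}

\section{Technical results on the hard instances}\label{app-lemmas}

We first construct the constraint function, by a Pontryagin--Thom collapse with uniform bounds. Until Lemma~\ref{lem-torus}, constants depend only on $C_0$.

\begin{proof}[Proof of Proposition~\ref{prop-levelset}]
By (T2) and (T3), $\Phi$ has four bounded derivatives in the charts, and $\sigma_{\min}(D\Phi)\ge1/C_0$. Suppose that $x$ and $x'$ share no cell. Then $\langle G(x),G(x')\rangle\le\delta^2/32$, and one of the two vectors has norm $1$. Hence $|\Phi(x)-\Phi(x')|>0.9$. Together with (T4), this shows that $\Phi$ embeds $M_0$.

Let $r_1\le1/100$ be a small constant, and let $\mathcal T=\{y:\dist(y,\Phi(W_*))<r_1\}$. For $y\in\mathcal T$, pick $x_1\in W_*$ with $|y-\Phi(x_1)|<r_1$. Every $x'\in W$ with $|y-\Phi(x')|\le r_1$ shares a cell with $x_1$. By (T4), it equals $\iota_{x_1}(v)$ with $|v|\le2C_0r_1$. On the ball $|v|\le3C_0r_1$, the Hessian of $\frac12|y-\Phi(\iota_{x_1}(v))|^2$ is at least $C_0^{-2}-Cr_1\ge C_0^{-2}/2$. Thus $|y-\Phi|$ has a unique minimizer $x(y)$ on $W$. Differentiating the equation $D\Phi^\top(y-\Phi)=0$ shows that $x(y)$ is smooth, with three bounded derivatives. This is the required extension of $\Phi^{-1}$.

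Let $U=D\Phi\,E$. The columns of this matrix span the tangent space of $\Phi(W)$, and at $x(y)$ its singular values lie between $c$ and $C$. On $\mathcal T\times\R^{d+1}$, define
\[
\zeta(y,a)=\big(y-\Phi(x(y))\big)+U(x(y))\,a .
\]
The two summands are orthogonal. Choose smooth cutoffs with values in $[0,1]$, such that $\chi_1=1$ on $[0,1/16]$, $\chi_1=0$ on $[1/4,\infty)$, $\chi_2=1$ on $(-\infty,1/2]$, and $\chi_2=0$ on $[3/4,\infty)$. Writing $f$ for $f(x(y))$, set
\[
\chi=\chi_1(|\zeta|^2/r_1^2)\,\chi_2(f),\qquad
\xi=\big(\chi\,\zeta,\ 1-\chi\,(1-f)\big),
\]
and let $\xi=(0,1)$ for $y\notin\mathcal T$. Where $\chi\neq0$, we have $\dist(y,\Phi(W_*))\le r_1/2$ and $|a|\le Cr_1\le1$. Hence $\xi$ is smooth, has three bounded derivatives, and is constant outside the ball of radius $2$. The stated dependence on the labels is clear from the definition.

Suppose that $|\xi|\le r_1/20$ at some point. Then $\chi(1-f)\ge0.99$, so $\chi\ge0.49$, $f\le0.01$ and $|\zeta|<r_1/4$. Therefore $\chi=1$ and $\xi=(\zeta,f)$ near that point. This identifies the zero set. In a chart with coordinate $v$, the map $(y,a)\mapsto(v,\zeta)$ has the inverse
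\[
(v,\zeta)\mapsto\big(\Phi+(I-UU^+)\zeta,\ U^+\zeta\big),\qquad U^+=(U^\top U)^{-1}U^\top,
\]
whose derivative is bounded. Since $|Df|\ge1/C_0$ at the point, we get $\sigma_{\min}(\nabla\xi)\ge c$.
\end{proof}

Next, we replace queries by moves in a \emph{game} on the labels. There are two kinds of moves. A \emph{read} of $p$ returns $g_p$. A \emph{guess} $z\in\R^m$, with $|z|\le4$, returns all pairs $(p,g_p)$ that pass the test $\langle z,g_p\rangle\ge\delta$. A cell is \emph{exposed} when its label is first returned, and it is \emph{guessed} if this happens in reply to a guess. The cell $p_0$ is exposed from the start.

\begin{lemma}\label{lem-simulation}
Let the labels be good, and let $(y,a)$ have norm at most $4$, where $y=(y_0,z)$ and $z=(z_1,\dots,z_\nu)$. Let $\mathcal H$ consist of $p_0$ and the cells returned by the guesses $z_1,\dots,z_\nu$. Then $|\mathcal H|\le C$, and every $x\in W$ with $|\Phi(x)-y|\le1/50$ lies in a cell of $\mathcal H$. The answer to the query at $(y,a)$ is determined by these guesses and by reads of the cells that meet a cell of $\mathcal H$. The answer to a query of norm greater than $4$ does not depend on the labels.
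\end{lemma}

\begin{proof}
If one guess returns $j$ labels, then summing the tests gives $j\delta\le4(j+j^2\delta^2/32)^{1/2}$. Hence $j\le32/\delta^2$.

Let $x$ lie outside the cell $p_0$, so that $|G(x)|=1$. If $|\Phi(x)-y|\le1/50$, then $\langle z,G(x)\rangle\ge0.98$. If instead $x\in M_0$ is a nearest point to $(y,a)$, we compare it with $o$, where $G(o)=0$:
\[
1-2\langle z,G(x)\rangle\le|y_0-\Phi_0(o)|^2-|y_0-\Phi_0(x)|^2\le0.02\cdot8.02 .
\]
In both cases $\sum_p\varphi_p(x)\langle z_{\col(p)},g_p\rangle\ge0.4$. Since $\sum_p\varphi_p(x)\le\sqrt\nu$, some cell that contains $x$ is returned.

Two good labelings that give the same replies to the stated moves have the same set $\mathcal H$, and the same map $\Phi$ on the cells of $\mathcal H$. They therefore have the same nearest points. By Proposition~\ref{prop-levelset}, they also have the same $\xi$ on the ball of radius $1/100$ around $(y,a)$. The last claim holds because $\xi$ is constant outside the ball of radius $2$.
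\end{proof}

For fixed $\theta$ and fixed random bits, a generator thus becomes a deterministic strategy with at most $C$ moves per query. The strategy computes each answer from any good labeling that is consistent with the replies. It stops if there is none, or if it exceeds its budget of moves. For good labels it reproduces the generator exactly. In the next lemma the labels are independent, without conditioning.

\begin{lemma}\label{lem-game}
Consider a deterministic strategy with at most $J$ moves, and assume that $\gamma=J|V|\vartheta\le1/2$.
\begin{enumerate}
\item[(i)] The probability that at least $\kappa$ cells are guessed is at most $2\gamma^\kappa$.
\item[(ii)] Let $p_1,\dots,p_\kappa$ be uniform on $V_1\subset V\setminus\{p_0\}$, independent of each other and of the labels. Fix sets $I_i\subset\{1,\dots,m\}$ with $|I_i|\le\beta m$. Suppose that the strategy receives as input the coordinates of each $g_{p_i}$ in $I_i$, but not $p_i$. The probability that the $p_i$ are distinct and all exposed is at most
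\[
2\big(J/|V_1|+2^{\beta m}\gamma\big)^\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{script} of a play is the set of pairs $(t,p)$ such that $p$ is guessed at move $t$. Fix a possible script $\mathcal S$. Consider a modified play, in which a guess at move $t$ returns the cells $p$ with $(t,p)\in\mathcal S$, together with the previously exposed cells that pass the test. This play inspects a label only when exposing it, so each new label is uniform given the past.

If the true script is $\mathcal S$, the two plays coincide. In that case, for every $(t,p)\in\mathcal S$, the label $g_p$ is new at move $t$ and passes the test. By Hoeffding's inequality, each of these requirements has conditional probability at most $\vartheta$. The script therefore equals $\mathcal S$ with probability at most $\vartheta^{|\mathcal S|}$. There are at most $(J|V|)^j$ scripts of size $j$, and summing over $j\ge\kappa$ proves (i).

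For (ii), we also fix the value $(b_1,\dots,b_\kappa)$ of the input, the set $\mathcal A$ of indices $i$ for which $p_i$ is exposed by a read, and the distinct moves $t_i$, $i\in\mathcal A$, at which this happens. The other $p_i$ are guessed, so $|\mathcal S|\ge\kappa-|\mathcal A|$. The modified play with this fixed input depends only on the labels. For $i\in\mathcal A$, the new label read at move $t_i$ must agree with $b_i$ on $I_i$, and the independent index $p_i$ must be the cell that is read. These data therefore occur with probability at most
\[
\vartheta^{|\mathcal S|}\prod_{i\in\mathcal A}\frac{2^{-|I_i|}}{|V_1|}.
\]
Summing over the input, the moves $t_i$ and the scripts gives at most $2(J/|V_1|)^{|\mathcal A|}(2^{\beta m}\gamma)^{\kappa-|\mathcal A|}$. Summing over $\mathcal A$ proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-scatter}]
Condition on the inputs and on the random bits. First read the cells that contain $x_1,\dots,x_\kappa$, which determines the ambient coordinates of the inputs. Then simulate all copies together, round by round, using Lemma~\ref{lem-simulation}. Within each round, make all guesses before any read. Finally, guess the label blocks of each output of norm at most $4$. This takes at most $J=C_*\kappa(Q+1)$ moves.

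Call a cell a \emph{source} if it is $p_0$, contains an input, or is guessed. In each round, every read concerns a cell that meets a source or a cell exposed before that round. By induction, each cell exposed by the end of round $j$ is joined to a source by a chain of at most $j+1$ cells, in which consecutive cells meet. The final guesses expose only sources.

Suppose that the labels are good and the run is scattered. By Lemma~\ref{lem-simulation}, each $x_i'$ lies in an exposed cell. By (T2), it is within $\varrho_*$-distance $R+1$ of every point of some source. That source contains neither $o$ nor an input, so it is a guessed cell. Different indices $i$ give different sources, because $\varrho_*(x_i',x_j')>2R+2$. Thus at least $\kappa$ cells are guessed, and Lemma~\ref{lem-game}(i) applies.
\end{proof}

Finally, we construct the isometric immersion used in Section~\ref{subsec-hyperbolic}. It is a version of the flat tori with bounded curvature in \cite{gromov}, with an added separation property.

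\begin{lemma}\label{lem-torus}
For $d\ge2$ and $D_0\ge2$, there is a smooth map $\Psi$ from $\R^{d+1}$ to a Euclidean space of dimension at most $Cd^4\log(dD_0)$ such that $|\Psi|=1$, $D\Psi^\top D\Psi=I$, $\|D^j\Psi\|\le C$ for $j\le4$, and
\begin{equation}\label{separation}
|\Psi(y)-\Psi(y')|\ge c\min(1,|y-y'|)\qquad\text{whenever }|y-y'|\le D_0 .
\end{equation}
The constants are absolute.
\end{lemma}

\begin{proof}
By \cite{abi}, there is a multiset $\mathcal D\subset\{\pm1\}^{d+1}$ of size $O(d^4)$ such that a uniform element $e$ has unbiased, $8$-wise independent coordinates. Then $\E\langle e,v\rangle^2=|v|^2$, $\E\langle e,v\rangle^4\le3|v|^4$ and $\E\langle e,v\rangle^8\le105|v|^8$.

There is also a multiset $\mathcal F\subset[1,2]$ of size $O(\log(dD_0))$ such that a uniform element $\omega$ satisfies
\begin{equation}\label{frequencies}
\E(1-\cos\omega x)\ge c\min(1,x^2)\qquad\text{for }|x|\le D_0\sqrt{d+1}.
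\end{equation}
For $|x|\le1$, any choice works. For $|x|\ge1$, the average of $1-\cos\omega x$ over $[1,2]$ is at least $1-2\sin(1/2)>0.04$. A random sample of the stated size then works, by Hoeffding's inequality and a union bound over a grid of mesh $0.005$.

Let $\bar\omega=(\E\omega^2)^{1/2}\in[1,2]$. Identifying $\mathbb C$ with $\R^2$, define
\[
\Psi(y)=(|\mathcal D||\mathcal F|)^{-1/2}\Big(\exp\big(\mathrm i\,\omega\langle e,y\rangle/\bar\omega\big)\Big)_{e\in\mathcal D,\ \omega\in\mathcal F}.
\]
The moment identities and H\"older's inequality give the isometry and the bounds on the derivatives. By \eqref{frequencies},
\[
|\Psi(y)-\Psi(y')|^2\ge c\,\E\min\big(1,\langle e,y-y'\rangle^2\big).
\]
By the Paley--Zygmund inequality, $|\langle e,y-y'\rangle|\ge|y-y'|/2$ with probability at least $3/16$. This proves \eqref{separation}.
\end{proof}

\end{document}
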